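# From Three to Below Two: Beating Tree Doubling for ATSP with Few One-Way Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behrendt et al. generalized tree doubling to a 3-approximation for metric ATSP with runtime $\mathcal O(2^kk^2+n^2)$, where $k$ is the number of one-way edges in a given minimum spanning arborescence. They conjectured that the true ratio of their algorithm is 2. We show that its ratio tends to 3, but that a different algorithm gets below 2 with the same parameter. It is deterministic, has ratio $2-10^{-8}$, and runs in time $k!$ times a polynomial of very large constant degree. For the relaxed parameter that only counts edges whose reverse is more than $\beta\ge1$ times as expensive, the ratio improves from $2+\beta$ to less than $1+\beta$, again with factorial dependence on the parameter.

## 1 Introduction

Walking twice along a minimum spanning tree gives a 2-approximation for the metric traveling salesman problem (TSP). In the asymmetric version (ATSP) this fails, since the way back along an edge can be arbitrarily expensive. This paper studies how much of the guarantee survives if only few edges of the tree have this defect.

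### 1.1 Motivation

An edge is *one-way* if it is cheaper than its reverse. Behrendt et al. [1] proposed the number $k$ of one-way edges in a given minimum spanning arborescence as a measure of asymmetry. This measure inspects only $n-1$ pairs of vertices, so it can be small even if most distances are asymmetric.

Their algorithm deletes the one-way edges, doubles the remaining trees and joins them by an optimal meta-tour. The trees cost up to twice the optimum, and the meta-tour adds the optimum once more. This leaves two questions. Can the meta-tour be paid for by the vertices that it passes on its way? And is doubling needed in full? For the second question the method of Christofides [4] is not directly available, even for $k=0$, as the matching edges may point in the wrong direction.

### 1.2 Related Work

Svensson, Tarnawski and Végh [12] gave the first constant ratio for general ATSP. After improvements by Traub and Vygen [13] and Vygen [16], Hajiaghayi and Yun [9] reached a ratio below 12.27. For the parameter $k$ we know of no ratio better than the 3 of [1], which is also the one reported by Blažej et al. [2].

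Our first algorithm guesses the edges of an optimal path in cuts that the path crosses rarely. This technique goes back to Blum et al. [3]. Traub, Vygen and Zenklusen [14] used it to reduce Path TSP to TSP (see also [13]), and Li [10] obtained the asymmetric analogue. Our dynamic program has the same form as Li's, and we use Li's bound on the number of path fragments between two distance levels. These reductions do not imply our result, since they require an approximation for arbitrary instances and a constant number of paths. We combine paths by non-oblivious local search, in the spirit of Filmus and Ward [6].

Our second algorithm improves a doubled forest greedily, as Zelikovsky [18] and Traub and Zenklusen [15] improve 2-approximations for Steiner tree and tree augmentation. It orients an even subgraph, as is customary for the windy postman problem [17]. Correcting parity by either doubling or deleting an edge is an idea used by Mömke and Svensson [11].

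### 1.3 Our Results

Our main result, Theorem 4.4, is a deterministic $(2-10^{-8})$-approximation for metric ATSP with runtime $k!\cdot\mathrm{poly}$. It returns the better of two tours. Let $c^*$ be the optimum, and let $c_R$ be the cost of an optimal tour through the roots of the $k+1$ trees.

- Section 3 computes a tour of cost at most $(2+\varepsilon)c^*-\frac15c_R$, for any fixed $\varepsilon>0$.
- Section 4 computes a tour of cost at most $(2-10^{-7})c^*+\frac32c_R$. For $k=0$, this beats the ratio 2 in polynomial time.

Section 5 transfers the result to the relaxed parameter of [1]. We also show that the ratio 3 is asymptotically tight for the algorithm of [1], which refutes the conjecture in Section 4 of that paper.

The better ratio has a price. The dependence on $k$ grows from $2^k$ to $k!$, and the degree of the polynomial, although independent of $k$, is far too large for an implementation. The longer proofs are given in Appendix A.

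## 2 Preliminaries

An instance $G=(V,E,c)$ is a complete directed graph on $n\ge 2$ vertices with non-negative rational costs that satisfy the triangle inequality. We write $c^*=c^*(G)$ for the cost of an optimal tour and $c_{\max}$ for the largest edge cost, so $c_{\max}\le c^*$. By $\mathrm{poly}$ we mean a polynomial in the input size. Functions extend to sets and multisets by summation, and a maximum over the empty set is 0.

*Paths* and *cycles* repeat no vertex, while a *circuit* is any closed walk. A multiset of edges is *balanced* if in-degree equals out-degree at every vertex. If it is also connected and spans $V$, then an Eulerian circuit and metric shortcuts turn it into a tour of no larger cost.

Let $A$ be the given minimum spanning arborescence (MSA), directed away from its root $r$. Then $c(A)\le c^*$. Deleting the $k$ one-way edges leaves a forest $F$ with a set $R$ of $k+1$ roots. Let $\tau_R$ be an optimal tour of $G[R]$, found by enumeration, and let $c_R=c(\tau_R)$. For $k=0$ this tour is a single vertex of cost 0.

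The *prize* $p(v)$ of a vertex $v\notin R$ is the cost of the edge of $F$ that enters $v$. Roots have prize 0, so $p(V)\le c^*$. An edge of $F$ with its direction ignored is called a *link*. For any two vertices put
$$\omega(u,v)=\tfrac12\big(c(u,v)+c(v,u)\big).$$
*Doubling* a link $e$ means taking both of its directions, at cost $2\omega(e)$. As $F$ has no one-way edges,
$$\omega(e)\le p(v)\quad\text{for the link $e$ between $v$ and its parent.}\tag{1}$$
None of our lemmas uses (1). They hold for every forest obtained from $A$ by deleting $k$ edges.

## 3 Prize-Collecting Tree Doubling Algorithm

Let $W$ be a circuit through all roots. If every vertex outside $W$ doubles the link to its parent, the result is balanced and connected. By (1), we obtain a tour of cost at most
$$c(W)+2p(V\setminus V[W]).\tag{2}$$
We therefore look for $k+1$ paths between consecutive roots that are short and collect a large prize.

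Consider a single path first. Since $A$ is minimum, the prize on a path cannot be much larger than its length, provided that length is measured with suitably shifted costs.

**Lemma 3.1.** *In polynomial time one can compute $\varphi\colon V\to\mathbb Q$ such that $\ell(u,v)=c(u,v)+\varphi(u)-\varphi(v)$ is non-negative and has the following property. For every function $\pi$ with $0\le\pi\le p$ and every path $Q$ from $u$ to $v$ with set of inner vertices $I$,*
$$\pi(I)-\max_{x\in I}\pi(x)\le \ell(Q)+\ell(u,v).$$

The function $\ell$ satisfies the triangle inequality and agrees with $c$ on circuits. Put $\operatorname{val}_\pi(P)=\ell(P)-\pi(V[P])$. By Lemma 3.1, skipping a subpath can increase this value only slightly if the ends of the subpath are close and none of its prizes is large. A dynamic program can guess the rest of the path.

**Lemma 3.2.** *Fix $\varepsilon>0$. Given $s\ne t$ and $0\le\pi\le p$, one can compute in polynomial time a path $P$ from $s$ to $t$ such that every path $P^*$ from $s$ to $t$ satisfies*
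$$\operatorname{val}_\pi(P)\le\operatorname{val}_\pi(P^*)+\varepsilon\big(\ell(P^*)+\pi(V[P^*])\big).$$

Treating all paths in one dynamic program would put $k$ into the exponent of $n$. We improve one path at a time instead. Given paths $P_0,\dots,P_k$, let $\pi_i(v)$ be $p(v)$, $p(v)/3$ or $0$ if $v$ lies on none, one, or at least two of the paths other than $P_i$, respectively.

> **Algorithm 1** (for $k\ge1$). For each of the $k!$ cyclic orders $r_0,\dots,r_k,r_{k+1}=r_0$ of $R$:
>
> 1. Initialize each $P_i$ as the edge $(r_i,r_{i+1})$.
> 2. For each $i$, apply Lemma 3.2 to $r_i$, $r_{i+1}$ and $\pi_i$ to obtain $P_i'$.
> 3. If $\operatorname{val}_{\pi_i}(P_i')<\operatorname{val}_{\pi_i}(P_i)-\varepsilon c_{\max}/n$ for some $i$, replace this one path $P_i$ by $P_i'$ and go to step 2.
> 4. Concatenate $P_0,\dots,P_k$ to a circuit $W$.
>
> Return the circuit that minimizes $c(W)+\frac53p(V\setminus V[W])$.

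**Lemma 3.3.** *For fixed $\varepsilon>0$, one can compute in time $k!\cdot\mathrm{poly}$ a circuit $W$ through $R$ with*
$$c(W)+\tfrac53\,p(V\setminus V[W])\le\big(\tfrac53+3\varepsilon\big)c^*.$$

Multiplying by $\frac65$ bounds (2) by $(2+4\varepsilon)c^*-\frac15c(W)$. Metric shortcuts give $c(W)\ge c_R$. After rescaling $\varepsilon$, we arrive at the following.

**Theorem 3.4.** *For fixed $\varepsilon>0$, a tour of cost at most $(2+\varepsilon)c^*-\frac15c_R$ can be computed in time $k!\cdot\mathrm{poly}$.*

The algorithm of [1] chooses its meta-tour without regard to prizes. Appendix B shows that this can waste almost the full cost of an optimal tour.

**Proposition 3.5.** *For every $\varepsilon>0$ there is a metric instance with an MSA on which the generalized tree doubling algorithm [1, Algorithm 1] returns a tour of cost at least $(3-\varepsilon)c^*$.*

## 4 Partial Tree Doubling Algorithm

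Theorem 3.4 beats the ratio 2 unless $c_R$ is tiny. In that case we can afford $\tau_R$, and the task is to save a constant fraction of the cost $2\omega(F)$ of doubling.

Let $T$ be the rooted tree obtained from $F$ by identifying all roots. For a link $e$, let $S_e$ be the set of vertices below $e$. Let $P(u,v)$ be the set of links on the path between $u$ and $v$ in $T$.

The *span* of a cycle $Z$ of $G$ is the set of links $e$ such that $Z$ has vertices both inside and outside $S_e$. A set $D$ of links is *removable* for $Z$ if every vertex is connected to $R$ by links outside $D$ and edges of $Z$, ignoring directions. A removable set is contained in the span.

For weights $w$ on the links, we distinguish three kinds of *$w$-moves*.

- A *removal move* is a cycle $Z$ with a removable set $D$ such that $c(Z)<2w(D)$.
- A *cover move* is a cycle $Z$ with $c(Z)<\frac12w(\operatorname{span}Z)$.
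- A *chord move* is a pair $u,v$ with $\omega(u,v)<w(P(u,v))$. Its span is $P(u,v)$.

A removal move makes links unnecessary. The other two put links on cycles, so that a parity correction needs only one direction for half of them on average. The core of our argument is that some move exists as long as $w(F)$ is close to both $\omega(F)$ and $c^*$.

**Lemma 4.1.** *There is a polynomial time procedure that, given $0\le w\le\omega$, either finds a $w$-move or fails. It fails only if*
$$\tfrac{776}{25}\,w(F)\le(1+10^{-4})c^*+30\,\omega(F).$$

To keep moves from interfering with each other, each link is rewarded only once.

> **Algorithm 2.** Set $\gamma=1/1600$ and $B=\emptyset$.
>
> 1. Let $w$ be $0$ on $B$ and $(1-\gamma)\omega$ on all other links.
> 2. Run the procedure of Lemma 4.1, and stop if it fails.
> 3. Record the move. If the cycle of a removal move is also a cover move, record it as a cover move only.
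> 4. Add the span of the move to $B$ and go to step 1.

The span of a move has positive $w$-weight, so $B$ grows in every iteration. When the algorithm stops, the savings are proportional to the weight of $B$.

**Lemma 4.2.** *From $\tau_R$ and the recorded moves, a tour of cost at most $2\omega(F)-\frac\gamma4\omega(B)+\frac32c_R$ can be computed in polynomial time.*

We have $w(F)\ge(1-\gamma)\omega(F)-\omega(B)$. At termination, Lemma 4.1 therefore gives
$$\omega(B)\ge\Big(\frac{26}{776}-\gamma\Big)\omega(F)-\frac{25.0025}{776}\,c^*.$$
Insert this into Lemma 4.2. The resulting bound increases with $\omega(F)$ and with $c^*$, so both may be replaced by their maximum. Since
$$\frac\gamma4\Big(\frac{0.9975}{776}-\gamma\Big)>\frac{0.00064}{6400}=10^{-7},$$
we obtain the following.

**Lemma 4.3.** *Given $\tau_R$, a tour of cost at most $(2-10^{-7})\max\{c^*,\omega(F)\}+\frac32c_R$ can be computed in polynomial time.*

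By (1), the maximum equals $c^*$. Take the better of this tour and the tour of Theorem 3.4 with $\varepsilon=10^{-9}$. Its cost is at most
$$\tfrac{2}{17}\Big((2-10^{-7})c^*+\tfrac32c_R\Big)+\tfrac{15}{17}\Big((2+10^{-9})c^*-\tfrac15c_R\Big)\le(2-10^{-8})c^*,\tag{3}$$
as the terms with $c_R$ cancel. This proves our main result.

**Theorem 4.4.** *Metric ATSP has a deterministic $(2-10^{-8})$-approximation with runtime $k!\cdot\mathrm{poly}$, where $k$ counts the one-way edges of a given minimum spanning arborescence.*

## 5 Trading the Ratio for a Smaller Parameter

Following [1], for $\beta\ge1$ call an edge $(u,v)$ *$\beta$-one-way* if $c(v,u)>\beta c(u,v)$. Let $k_\beta$ be the number of such edges in $A$. Behrendt et al. obtain the ratio $2+\beta$ for this parameter.

Form $F$ by deleting only these edges, and put $\kappa=(1+\beta)/2\ge1$. Then (1) becomes $\omega(e)\le\kappa p(v)$. Hence the bound (2), and with it the bound of Theorem 3.4, grows by a factor of at most $\kappa$. The same holds for the bound of Lemma 4.3, because $\omega(F)\le\kappa c^*$. Multiplying (3) by $\kappa$ gives the following.

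**Theorem 5.1.** *For every $\beta\ge1$, metric ATSP with a given MSA has a deterministic $(1-5\cdot10^{-9})(1+\beta)$-approximation with runtime $k_\beta!\cdot\mathrm{poly}$.*

We do not know whether a ratio of at most 2 is possible with single-exponential dependence on $k$.

## References

1. L. Behrendt, K. Casel, T. Friedrich, J. A. G. Lagodzinski, A. Löser, M. Wilhelm. From symmetry to asymmetry: Generalizing TSP approximations by parametrization. arXiv:1911.02453.
2. V. Blažej, A. E. Feldmann, F. Fioravantes, P. Rzążewski, O. Suchý. Parameterized complexity of directed traveling salesman problem. arXiv:2506.22127.
3. A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 2007.
4. N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.
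5. J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards B*, 1967.
6. Y. Filmus, J. Ward. The power of local search: Maximum coverage over a matroid. *STACS*, 2012.
7. D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Math. Programming*, 1974.
8. M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
9. M. Hajiaghayi, C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498.
10. H. Li. Reducing asymmetric path TSP to asymmetric TSP. arXiv:2611.21453.
11. T. Mömke, O. Svensson. Removing and adding edges for the traveling salesman problem. *J. ACM*, 2016.
12. O. Svensson, J. Tarnawski, L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM*, 2020.
13. V. Traub, J. Vygen. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, 2025.
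14. V. Traub, J. Vygen, R. Zenklusen. Reducing path TSP to TSP. *STOC*, 2020.
15. V. Traub, R. Zenklusen. A better-than-2 approximation for weighted tree augmentation. *FOCS*, 2021.
16. J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334.
17. Z. Win. On the windy postman problem on Eulerian graphs. *Math. Programming*, 1989.
18. A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical report, University of Virginia, 1996.

## A Omitted Proofs

### Proof of Lemma 3.1

We use the duality theorem for minimum arborescences [5, 7]. It provides, in polynomial time, a family of non-empty sets $S\subseteq V\setminus\{r\}$ with weights $y_S>0$ such that $\sum_Sy_S=c(A)$, and every edge costs at least the total weight of the sets that it enters.

The arborescence $A$ enters every such set. Comparing costs shows that it enters each exactly once, and that each edge of $A$ costs exactly the weight of the sets it enters. Call the head of the edge of $A$ entering $S$ the *top* of $S$. In $A$, the top is an ancestor of every vertex of $S$, where a vertex counts as its own ancestor. Moreover, $p(v)$ is at most the weight of the sets with top $v$.

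Put $\varphi(v)=\frac12\sum_{S\ni v}y_S$. If $(u,v)$ enters sets of total weight $a$ and leaves sets of total weight $b$, then
$$\ell(u,v)\ge a+\tfrac12(b-a)=\tfrac12(a+b)=:\sigma(u,v).$$
The function $\sigma$ is non-negative and symmetric.

The claim is now trivial for $I=\emptyset$. Otherwise, at most one vertex of $I$ is an ancestor of all of $I$. Let $x_0$ be this vertex, or any vertex of $I$ if there is none. A set with top in $I\setminus\{x_0\}$ contains some but not all of $I$. The circuit formed by $Q$ and $(v,u)$ therefore crosses its boundary at least twice. Hence
$$\pi(I\setminus\{x_0\})\le p(I\setminus\{x_0\})\le\sigma(Q)+\sigma(u,v)\le\ell(Q)+\ell(u,v).\qquad\square$$

### Proof of Lemma 3.2

Let $m=\lceil4/\varepsilon\rceil$ and fix $P^*$. We first construct a good shortcut of $P^*$. We then give a dynamic program, independent of $P^*$, that does at least as well.

**Shortcuts.** The *fragments* of a set $X\subseteq V$ are the maximal subpaths of $P^*$ inside $X$, possibly single vertices. Let $\lambda(X)$ be their total $\ell$-length. For a partition $\mathcal P$ of $V$, we define four sums over the fragments of all its parts:

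- $\lambda(\mathcal P)$ sums their lengths;
- $\Delta(\mathcal P)$ sums the $\ell$-distances from their first to their last vertex;
- $\iota(\mathcal P)$ sums the $\pi$-values of their inner vertices;
- $\mu(\mathcal P)$ sums the largest $\pi$-value of an inner vertex of each fragment.

Let $P_{\mathcal P}$ arise from $P^*$ by skipping the inner vertices of all these fragments. By Lemma 3.1,
$$\operatorname{val}_\pi(P_{\mathcal P})-\operatorname{val}_\pi(P^*)=\Delta(\mathcal P)-\lambda(\mathcal P)+\iota(\mathcal P)\le2\Delta(\mathcal P)+\mu(\mathcal P).\tag{4}$$

**Refinement.** Start with $\mathcal P_0=\{V\}$. To obtain $\mathcal P_{j+1}$, we divide each $X\in\mathcal P_j$ into pieces. Let $Q_1,\dots,Q_q$ be the fragments of $X$, where $Q_i$ leads from $u_i$ to $v_i$. We perform steps $i=1,\dots,q$.

In step $i$, the *height* of a vertex $x$ is $\ell(u_i,x)$. An edge $(x,y)$ *climbs* the level $\theta$ if $\ell(u_i,x)\le\theta<\ell(u_i,y)$. By the triangle inequality, the levels that it climbs have measure at most $\ell(x,y)$. A level is *light* for a current piece $Y\subseteq X$ if at most $mq$ edges of $P^*$ inside $Y$ climb it. We cut every piece at each of its light levels $\theta$, separating the heights up to $\theta$ from those above.

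After step $q$, we choose from each $Q_i$ that has inner vertices one with largest $\pi$-value, and split it off as a singleton. The chosen vertices are no longer inner, so
$$\mu(\mathcal P_j)\le\iota(\mathcal P_j)-\iota(\mathcal P_{j+1}).$$

In step $i$, the levels that fail to be light for some piece have measure at most $\sum_Y\lambda(Y)/(mq)\le\lambda(X)/(mq)$. Every other level in $[0,\ell(u_i,v_i))$ is climbed by an edge of $Q_i$, and after the step the ends of this edge lie in different pieces. So the edges of $Q_i$ between different pieces have length at least $\ell(u_i,v_i)-\lambda(X)/(mq)$. Summing over $i$ and $X$ gives
$$\Delta(\mathcal P_j)\le\lambda(\mathcal P_j)-\lambda(\mathcal P_{j+1})+\ell(P^*)/m.$$
Both bounds telescope. Hence some $j<m$ satisfies
$$2\Delta(\mathcal P_j)+\mu(\mathcal P_j)\le\frac{4\ell(P^*)+\pi(V[P^*])}{m}.$$
By (4), the path $P_{\mathcal P_j}$ meets the bound of the lemma.

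**The sets that occur.** Carry out the cuts one at a time, so that $\mathcal P_j$ arises from $V$ by a tree of binary splits. A set created from $Y$ in step $i$ consists of the vertices of $Y$ between two light levels, or on one side of a light level.

As observed by Li [10], such a set has at most $2mq$ more fragments than $Y$. Indeed, whenever a fragment of $Y$ leaves the set and returns, it climbs one of the bounding levels. Splitting off a singleton adds at most one fragment. So every set created from $X$ in one refinement has at most $2q+2mq^2$ fragments.

Call a set *basic* if it is a ball $\{x:\ell(u,x)\le\theta\}$, a singleton, or the complement of one of these. There are $\mathcal O(n^2)$ basic sets. Every set created from $X$ is the intersection of $X$ with at most $3q$ of them.

The set $V$ has one fragment, and there are at most $m$ refinements. Hence there is a constant $h=h(\varepsilon)$ such that every set in the tree of splits has at most $h$ fragments and is an intersection of at most $h$ basic sets. Let $\mathcal X$ be the family of all intersections of at most $h$ basic sets, including $V$. It has polynomial size and does not depend on $P^*$.

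**The dynamic program.** A state consists of a set $X\in\mathcal X$ and a set $L$ of at most $h$ mutually disjoint ordered pairs from $X$, where pairs $(u,u)$ are allowed. A *linkage* for this state is a family of vertex-disjoint paths in $X$, one from $u$ to $v$ for each $(u,v)\in L$. Its value is the sum of $\operatorname{val}_\pi$ over these paths.

In order of increasing $|X|$, we store for each state the best of the following linkages:

- the linkage whose paths have no inner vertices;
- every linkage for $(X,L)$ obtained as follows: partition $X$ into two non-empty sets of $\mathcal X$, take a stored linkage for each, and concatenate their paths by adding edges from last to first vertices.

The two sets are disjoint, so no prize is counted twice. There are polynomially many states and candidates.

Now let $X$ be a set in the tree of splits, and let $L$ consist of the end pairs of its fragments. We claim that the stored value is at most the value of these fragments, shortcut as in $P_{\mathcal P_j}$. For $X\in\mathcal P_j$, this holds by the first candidate. For any other $X$ it follows by induction, as the fragments of $X$ are concatenations of the fragments of its two children. The path stored for $(V,\{(s,t)\})$ thus has value at most $\operatorname{val}_\pi(P_{\mathcal P_j})$. $\square$

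### Proof of Lemma 3.3

For $k=0$, the circuit consisting of $r$ alone suffices. For $k\ge1$ we use Algorithm 1. Let $p_j$ be the total prize of the vertices that lie on exactly $j$ current paths, and consider
$$\Psi=\sum_i\ell(P_i)-p_1-\tfrac43\sum_{j\ge2}p_j.$$
Replacing $P_i$ by $P_i'$ changes $\Psi$ by exactly $\operatorname{val}_{\pi_i}(P_i')-\operatorname{val}_{\pi_i}(P_i)$. Initially $\Psi\le nc_{\max}$, and always $\Psi\ge-\frac43nc_{\max}$. So each order needs $\mathcal O(n^2/\varepsilon)$ replacements.

Consider the order in which an optimal tour visits $R$, and let $P_i^*$ be its subpath from $r_i$ to $r_{i+1}$. Every vertex outside $R$ lies on exactly one $P_i^*$. Hence $\sum_i\pi_i(V[P_i^*])\le c^*$, and also $\sum_i\ell(P_i^*)=c^*$. At termination, Lemma 3.2 and the failed tests of step 3 add up to
$$c(W)-\sum_i\pi_i(V[P_i])\le(1+3\varepsilon)c^*-\sum_i\pi_i(V[P_i^*]).$$
By the definition of $\pi_i$, the sum on the left equals $p_1+\frac23p_2$, and the sum on the right is at least $p_0+\frac13p_1$. Therefore
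$$c(W)\le(1+3\varepsilon)c^*-p_0+\tfrac23(p_1+p_2).$$
The claim follows from $p_1+p_2\le c^*-p_0$ and $p_0=p(V\setminus V[W])$. $\square$

### Proof of Lemma 4.1

We decompose a scaled fractional tour, together with copies of the links, into cycles. If none of these cycles gives a move and there is no chord move, then their total cost must be large.

**Step 1: A highly connected multigraph.** Compute a cheapest non-negative circulation that sends one unit through each vertex and at least one unit into each non-empty proper subset of $V$. This linear program can be solved in polynomial time [8], and its value is at most $c^*$.

Decompose the solution into at most $n^2$ weighted cycles. Multiply the weights by $N=10^4n^3$ and round them up. This gives a balanced multiset $X$ of polynomially many edges, of which at least $N$ enter and at least $N$ leave each non-empty proper subset of $V$. Every cycle costs at most $nc^*$, so
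$$c(X)\le(1+10^{-4})Nc^*.$$

**Step 2: Strands.** The *apex* of $a=(u,v)\in X$ is the lowest common ancestor of $u$ and $v$ in $T$. The path $P(a)=P(u,v)$ consists of a *head leg* from $v$ up to the apex and a *tail leg* from $u$ up to the apex. A link $e$ is on the head leg if and only if $a$ enters $S_e$. It is on the tail leg if and only if $a$ leaves $S_e$.

A link $e$ is *crowded* if more than $13N$ edges of $X$ enter $S_e$, or equivalently leave it. A *zone* is a component of $T$ after all uncrowded links are deleted. Let $b(a)$ be the largest $w$-weight of an uncrowded link in $P(a)$.

For each zone that does not contain the root, consider the edges of $X$ with apex in this zone. Declare the $2N$ of them with largest $b$-value *direct*, or all of them if there are fewer.

Next, order $X$ by non-decreasing depth of the apex. Each link $e$ *selects* the first $13N$ edges entering $S_e$ and the first $13N$ edges leaving $S_e$. An uncrowded link selects all of them.

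If $e$ selects $a$, then so does every lower link $e'$ on the same leg of $a$. To see this for the head leg, let $a'$ enter $S_{e'}$ and precede $a$. The apex of $a'$ is no deeper than that of $a$, so it lies outside $S_e$. Hence $a'$ also enters $S_e$, and there are fewer than $13N$ such edges $a'$. The tail leg is symmetric.

Every $a\in X$ has a *head strand* and a *tail strand*. If $a$ is direct, these are its whole legs. Otherwise they consist of the links of the respective leg that select $a$. Each strand is thus a possibly empty path that leads upwards from an end of $a$.

Every link $e$ lies in at most $15N$ head strands. This is clear if $e$ is uncrowded. If $e$ is crowded, consider a direct edge that enters $S_e$ and has its apex outside the zone of $e$. This edge is selected by the uncrowded link just above the zone, and hence by $e$. So at most $2N$ unselected edges have $e$ in their head strand. The same bound holds for tail strands.

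**Step 3: Cycles.** Extend each $a\in X$ to the walk that descends its tail strand, traverses $a$, and ascends its head strand. We call the added edges *link copies* and distinguish them from the edges of $X$. Add further single link copies until every link has exactly $15N$ copies in each direction. The resulting multigraph is balanced and costs $c(X)+30N\omega(F)$.

The extension of a direct edge is a cycle of $G$, as its apex is not the root of $T$. Set these cycles aside. By balance, the other extensions and the single link copies can be concatenated to circuits.

Now process the vertices of $F$, parents before children. At a vertex $z$, cut each circuit through $z$ into circuits that visit $z$ exactly once. This keeps two consecutive edges consecutive unless they meet in $z$. In the end only cycles remain.

**Claim.** *Let $Z$ be one of these cycles and $e$ a link. Among the strands of the edges of $X$ on $Z$, at most one head strand and at most one tail strand contain $e$. If both occur, then $Z$ has no copy of $e$.*

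Let $z$ be the upper and $z'$ the lower end of $e$. Consider the moment just after $z$ is processed. No vertex of $S_e$ has been processed yet. So an edge with $e$ in its head strand is still followed by this strand up to its own copy of $(z',z)$. Each circuit enters $z$ at most once, and therefore contains at most one such edge. The same argument applies to tail strands.

If a circuit contains an edge of each kind, then it visits $z',z,z'$ consecutively and has no further copy of $e$. These two copies are cut off as a separate cycle when $z'$ is processed. Circuits are never merged, so the claim follows.

**Step 4: Credits.** For a direct edge put $g(a)=w(P(a))$. For any other $a\in X$, take the largest $w$-weight on each of its two strands, and let $g(a)$ be the average of these two numbers. With $f(a)$ the total $w$-weight of both strands, the *credit* of $a$ is
$$\operatorname{cr}(a)=\tfrac1{25}f(a)+\tfrac{24}{25}g(a).$$
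We show that
$$\operatorname{cr}(X)\ge\tfrac{26}{25}Nw(F).\tag{5}$$

Let $F_u$ and $F_c$ be the sets of uncrowded and crowded links. An uncrowded link lies in at least $2N$ strands and a crowded one in at least $26N$. So $f(X)\ge2Nw(F_u)+26Nw(F_c)$, and it suffices to prove $g(X)\ge Nw(F_u)$.

Fix $t\ge0$, and call a link *high* if it is uncrowded and its $w$-weight exceeds $t$. Deleting the high links divides $T$ into *clusters*. The number of clusters without the root equals the number of high links. We distribute tokens by two rules.

- For a direct edge $a$, each high link of $P(a)$ gives one token to each of its two incident clusters.
- For any other edge, each of its strands that contains a high link gives one token to the cluster of the strand's lowest vertex.

Integrated over $t$, the number of tokens is at most $2g(X)$. It therefore suffices to show that each cluster $K$ without the root receives at least $2N$ tokens.

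At least $2N$ edges of $X$ have exactly one end in $K$. For such an edge $a$ there are three cases.

1. *The edge $a$ is direct.* Then $P(a)$ contains a high link incident to $K$, so $a$ gives $K$ a token.
2. *The edge $a$ is not direct and its apex is outside $K$.* Then its leg starting in $K$ contains the high link just above $K$. This link is uncrowded and hence belongs to the strand. Again $a$ gives $K$ a token.
3. *The edge $a$ is not direct and its apex is in $K$.* As $P(a)$ leaves $K$, we have $b(a)>t$. The zone of the apex lies inside $K$, so it does not contain the root. Since $a$ is not direct, $2N$ direct edges have their apex in this zone and $b$-value greater than $t$. Each of their paths meets $K$ and contains a high link, so it contains a high link incident to $K$.

If the third case occurs, these $2N$ direct edges supply the tokens. Otherwise the first two cases do. This proves (5).

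**Step 5: The cost of one cycle.** The procedure tests all pairs of vertices for a chord move. It tests each cycle $Z$ of Step 3, including those set aside, for a cover move and for a removal move with the set specified below. It fails if all tests are negative, which we now assume.

Let $q(Z)$ be the total $w$-weight of the link copies on $Z$, and let $\operatorname{cr}(Z)$ be the total credit of its edges from $X$. We show that
$$c(Z)\ge q(Z)+\operatorname{cr}(Z).\tag{6}$$
Let $Q$ be the set of links that have a copy on $Z$. This set is removable, and adding it to any removable set preserves removability.

If $Z$ has no edge from $X$, then it consists of two copies of one link. The test with $Q$ gives $c(Z)\ge2w(Q)=q(Z)$.

If $Z$ is the cycle of a direct edge $a$, then $Q=P(a)$. The same test gives $c(Z)\ge2w(Q)=q(Z)+\operatorname{cr}(a)$.

In the remaining case, $Z$ has at most one copy of each link, so $q:=q(Z)=w(Q)$. Put $s=w(\operatorname{span}Z)$. Mark a heaviest link on each non-empty strand of an edge on $Z$. Outside $Q$, the links marked on head strands form one set and those marked on tail strands form another. Let $Y$ be the heavier of the two, and put $y=w(Y)$.

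The set $Q$ and all these strands lie in the span. By the claim, each link is in at most two of the strands, and each link of $Q$ is in at most one. So the $f$-values sum to at most $2s-q$, and the $g$-values sum to at most $\frac12q+y$. Thus
$$q+\operatorname{cr}(Z)\le\tfrac1{25}(36q+24y+2s).\tag{7}$$

Consider the components of $T-Y$. The strands that contribute to $Y$ share no link, and each starts at a vertex of $Z$. So every component without the root contains a vertex of $Z$. If the root component contains one as well, then $Y$ is removable. We then test $Q\cup Y$ and set $\xi=0$.

Otherwise, at least two links $e_1,e_2\in Y$ are incident to the root component. For if there were only one, all of $Z$ would lie below it, and it would not be in the span. Assume $w(e_1)\le w(e_2)$ and set $\xi=w(e_1)$. The set $Q\cup(Y\setminus\{e_1\})$ is removable, and we test it. Moreover, $Z$ has vertices $u_1\in S_{e_1}$ and $u_2\in S_{e_2}$, and $P(u_1,u_2)$ contains both links. As there is no chord move, the triangle inequality gives $c(Z)\ge2\omega(u_1,u_2)\ge4\xi$.

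In both situations we have $\xi\le y/2$ and
$$c(Z)\ge2(q+y-\xi),\qquad c(Z)\ge4\xi,\qquad c(Z)\ge s/2.$$
The first inequality implies $c(Z)\ge2q+y$. The first two, with weights $\frac23$ and $\frac13$, imply $c(Z)\ge\frac43(q+y)$. Hence
$$c(Z)\ge\tfrac{12}{25}(2q+y)+\tfrac9{25}\cdot\tfrac43(q+y)+\tfrac4{25}\cdot\tfrac s2=\tfrac1{25}(36q+24y+2s).$$
Together with (7), this proves (6).

**Conclusion.** Summing (6) over all cycles and using (5) gives
$$(1+10^{-4})Nc^*+30N\omega(F)\ \ge\ \sum_Zc(Z)\ \ge\ 30Nw(F)+\tfrac{26}{25}Nw(F).$$
Division by $N$ completes the proof. $\square$

### Proof of Lemma 4.2

The *new links* of a move are those that it adds to $B$. Let $B_1$ consist of the new links of all removal moves, and let $B_2=B\setminus B_1$. We build one tour from the removal moves and one from the other moves.

**Removal moves.** Let these be $(Z_1,D_1),(Z_2,D_2),\dots$ in chronological order, with sets of new links $E_1,E_2,\dots$. Replace $D_j$ by $D_j\cap E_j$, which preserves removability and $w$-weight. The sets $D_j$ are then disjoint. Take $\tau_R$ and all cycles $Z_j$, and double every link outside $\bigcup_jD_j$.

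This multigraph is balanced. For connectivity we may identify the roots, as $\tau_R$ connects them. We show by induction on $j$ that the ends of each $e\in D_j$ are connected.

By removability, a path joins the ends of $e$ using edges of $Z_j$ and links outside $D_j$. With $e$, it forms a cycle in the undirected graph $T+Z_j$. Links outside the span of $Z_j$ are bridges of this graph, so all links on the path lie in the span. They are in $B$ after the move, and thus in no later set $D_i$. Those in an earlier set $D_i$ can be bypassed by induction.

Move $j$ saves $2\omega(D_j)-c(Z_j)>2\gamma\omega(D_j)$. It was not a cover move, so at that time $w(E_j)\le2c(Z_j)<4w(D_j)$. This gives $\omega(E_j)<4\omega(D_j)$. The first tour therefore costs at most
$$c_R+2\omega(F)-\tfrac\gamma2\omega(B_1).\tag{8}$$

**Cover and chord moves.** Let $H$ be the multiset union of $\tau_R$ and the cycles of the cover moves. Let $J$ be the set of pairs of the chord moves. Form the undirected multigraph $\Gamma$ on $V$ as the disjoint union of $F$, $H$ and $J$.

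No link $e\in B_2$ is a bridge of $\Gamma$. Indeed, deleting $e$ from $F+\tau_R$ leaves exactly the components $S_e$ and $V\setminus S_e$, and the move that added $e$ to $B$ joins them.

A uniformly random subgraph $\Gamma'$ with all degrees even contains no bridge, and it contains every other edge with probability $\frac12$. Fixing its coefficients in a cycle basis one by one by conditional expectations, we find an even subgraph with
$$\omega(\Gamma'\cap F)-\omega(\Gamma'\cap J)\ge\tfrac12\omega(B_2)-\tfrac12\omega(J).$$

Give $\Gamma'$ a balanced orientation and add it to $H$. Here an edge of $H$ that is oriented forwards is doubled, and one that is oriented backwards is cancelled. Then double all links outside $\Gamma'$ and add another copy of $\tau_R$. The result is balanced. It is connected, since it contains $\tau_R$ and every link in at least one direction.

Averaged over the orientation and its reverse, the cost is
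$$c_R+c(H)+2\omega(F)-\omega(\Gamma'\cap F)+\omega(\Gamma'\cap J).$$
A cover move $Z$ with new links $E'$ satisfies $c(Z)<\frac{1-\gamma}2\omega(E')$. A chord move $u,v$ with new links $E'$ satisfies $\frac12\omega(u,v)<\frac{1-\gamma}2\omega(E')$. So $c(H)+\frac12\omega(J)\le c_R+\frac{1-\gamma}2\omega(B_2)$, and the better orientation gives a tour of cost at most
$$2c_R+2\omega(F)-\tfrac\gamma2\omega(B_2).\tag{9}$$
The cheaper of the two tours costs at most the average of (8) and (9), which is the claimed bound. $\square$

## B Tightness of the Ratio 3 for Generalized Tree Doubling

We prove Proposition 3.5. For $k,m\ge2$, take vertices $s_0,\dots,s_m$, vertices $t_1,\dots,t_k$, and leaves $x_{i,j}$ for $1\le i\le m$ and $1\le j\le k$. The instance is the metric closure of the following edges of cost 1:

- $(s_{i-1},s_i)$ and $(s_i,x_{i,j})$, together with their reverses;
- $(x_{i,j},x_{i+1,j})$ for $i<m$;
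- $(s_m,t_j)$ and $(t_j,s_0)$.

All distances between distinct vertices are at least 1. So the edges $(s_{i-1},s_i)$, $(s_i,x_{i,j})$ and $(s_m,t_j)$ form an MSA. Its one-way edges are the $k$ edges $(s_m,t_j)$. Deleting them leaves one large tree and the singletons $t_j$.

For each $j$, the circuit $(s_0,s_1,x_{1,j},\dots,x_{m,j},s_m,t_j)$ costs $m+4$. Together with $(s_0,\dots,s_m,t_1)$, these circuits visit all vertices. Hence $c^*\le(k+1)(m+4)$.

The meta-tour of [1, Algorithm 1] visits the large tree once. It therefore uses $k-1$ edges between distinct vertices $t_j$, each of cost $m+2$.

The large tree is traversed from $s_0$ to $s_m$ by shortcutting an Eulerian trail in which only the leaf edges are doubled. This trail visits all leaves of $s_i$ before it moves on to $s_{i+1}$. Two leaves of the same $s_i$ are at distance 2, so the shortcut path costs at least $2(k-1)m$.

The ratio is thus at least
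$$\frac{3(k-1)m}{(k+1)(m+4)},$$
which tends to 3 as $k$ and $m$ grow. It exceeds 2 already for $k=6$ and large $m$. $\square$
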